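# A SHORT CONVERGENCE PROOF FOR THE SEMI-SMOOTH NEWTON METHOD IN ELLIPTIC MINIMUM EFFORT CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason, Ito and Kunisch proved that a semi-smooth Newton method for a regularized elliptic minimum effort problem converges locally superlinearly. We give a short direct proof of this theorem under their assumptions, namely two or three space dimensions and $H^2$ regularity. The proof applies the Lax–Milgram lemma to the error equation, needs no calculus of Newton derivatives, and yields an explicit contraction factor. For a nonzero target, we also show that the regularized control is unique for all positive values of the parameters.

**Mathematics Subject Classification.** 49M15, 49J52, 49K20.

**Keywords and phrases.** Minimum effort control, semi-smooth Newton method, superlinear convergence, energy estimate.

## 1. Introduction

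The subject of this note is the family of control problems

$$
\begin{cases}
\displaystyle\min_{c\ge0,\ u\in L^\infty}\ J_\beta(y,u,c):=\frac12\|y-z\|_{L^2}^2+\frac{\beta c}{2}\|u\|_{L^2}^2+\frac\alpha2c^2\\[1mm]
\text{s.t. } Ay=cu\ \text{ in }\Omega,\qquad \|u\|_{L^\infty}\le1,
\end{cases}
\tag{$\mathcal P_\beta$}
$$

with a linear elliptic operator $A$, a target $z\in L^2(\Omega)$ and a weight $\alpha>0$. For $\beta=0$ this is the minimum effort problem, which penalizes the largest amplitude $c$ of the control $cu$. The regularization $\beta>0$ was proposed by Clason, Ito and Kunisch [1]. Their main theorem [1, Thm. 4.2] states that, for all $\alpha,\beta>0$, a semi-smooth Newton method for the reduced optimality system converges locally superlinearly. We prove it here in the same setting, which is recalled in Section 2.

The proof in [1] follows the general theory of semi-smooth Newton methods. It combines Newton differentiability of the max-operator between different Lebesgue spaces, a differentiability theorem for Nemytskii operators, uniform invertibility of the Newton matrices, and an abstract convergence theorem. The solution is obtained from a minimizer and a Lagrange multiplier. Uniqueness of the minimizer is shown for large $\alpha$ by a fourth-order Taylor expansion. A similar program was carried out for the wave equation in [4]. The general theory goes back to [3, 6], and Schiela [5] gave a concise treatment of the superposition operators that occur in it.

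Our argument does without this theory. The norm in which the Newton system is coercive also controls the maximum norm. If the error is at most $t$, the linearization of the nonsmooth term is therefore *exact* outside a set $N_t$ that depends only on $t$ and the solution. These sets decrease to the empty set as $t\to0$. Testing the error equation with the new error then gives a contraction factor of order $|N_t|+t$. Existence and uniqueness of the solution come from minimizing one strictly convex functional. The only tools are the Sobolev embedding, the direct method and the Lax–Milgram lemma.

Several of the ideas have earlier sources. The cancellation of the off-diagonal terms in the Newton system is the observation behind [1, Prop. 4.1]. Separating the points where the solution is close to a kink is the basic device of [3, 6], and convergence orders are derived from the measure of such sets in [5, 6]. The functional in Section 2 is a dual objective, suggested by the formal duality in [1, Rem. 3.2]. Dual functionals with a squared $L^1$ norm are classical in controllability [2], and differentiable duals are used to analyze Newton methods in [7]. The contribution of this note is the reduction of the whole proof to two elementary propositions.

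Section 2 shows that the optimality system has exactly one solution. Section 3 identifies the corresponding control as the minimizer of $(\mathcal P_\beta)$ and treats the limit $\beta\to0$. Section 4 analyzes the Newton method and does not use Section 3.

## 2. Existence, uniqueness, and optimality system

The following assumptions are those of [1, Sect. 2] and hold throughout. The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and Lipschitz, and $z\in L^2(\Omega)$. The linear second order elliptic operator $A$ carries homogeneous Dirichlet conditions and has a bounded solution operator $A^{-1}:L^2(\Omega)\to H^1_0(\Omega)$. Its adjoint is $H^2$-regular, that is,

$$
A^*:H:=H^2(\Omega)\cap H^1_0(\Omega)\to L^2(\Omega)\quad\text{is an isomorphism.}
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|E|$ for the measure of a set $E$.

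Fix $\alpha,\beta>0$. On $X:=H\times\mathbb R$, the Hilbert norm

$$
\|(v,\eta)\|_X^2:=\|A^*v\|^2+\alpha\eta^2
$$

is equivalent to the norm of $H^2(\Omega)\times\mathbb R$. Since $H^2(\Omega)$ embeds continuously into $L^\infty(\Omega)$ for $n\le3$, there is $K>0$ such that

$$
\max\{\|v\|_{L^\infty},|\eta|\}\le K\|(v,\eta)\|_X\qquad\text{for all }(v,\eta)\in X. \tag{2.1}
$$

The regularized sign and absolute value, denoted by $\operatorname{sign}_\beta$ and $|\cdot|_\beta$ in [1], are

$$
s(a):=\max\{-1,\min\{1,a/\beta\}\},\qquad h(a):=\int_0^a s(\tau)\,d\tau .
$$

The function $h$ is convex and nonnegative. As $s$ is Lipschitz with constant $1/\beta$, the remainder $r_0(a,b):=h(a)-h(b)-s(b)(a-b)$ satisfies

$$
|r_0(a,b)|=\Big|\int_b^a\big(s(\tau)-s(b)\big)\,d\tau\Big|\le\frac{(a-b)^2}{2\beta}. \tag{2.2}
$$

The reduced optimality system of [1], called $(\mathrm{OS}'_\beta)$ there, asks for $(p,c)\in X$ such that

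$$
\begin{cases}
\langle A^*p-z,A^*v\rangle+c\,\langle s(p),v\rangle=0\quad\text{for all }v\in H,\\[1mm]
\alpha c=\displaystyle\int_\Omega h(p)\,dx .
\end{cases}
\tag{OS}
$$

**Proposition 2.1.** *For all $\alpha,\beta>0$, system (OS) has exactly one solution $w_\beta=(p_\beta,c_\beta)\in X$, and $c_\beta\ge0$.*

*Proof.* Consider on $H$ the functional

$$
D(p):=\frac12\|A^*p-z\|^2+\frac1{2\alpha}\Big(\int_\Omega h(p)\,dx\Big)^2 .
$$

The first term is strictly convex and coercive. The second is the square of a nonnegative convex functional, hence convex. By (2.2), $D$ is Fréchet differentiable. Thus $D$ has exactly one minimizer, which is its only critical point. With $c:=\alpha^{-1}\int_\Omega h(p)\,dx\ge0$, the equation $D'(p)=0$ is precisely (OS). □

## 3. Regularized problem

We now relate (OS) to the control problem. Put

$$
u_\beta:=s(p_\beta),\qquad y_\beta:=A^{-1}(c_\beta u_\beta).
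$$

The next result replaces [1, Prop. 3.1 and App. A] and needs no lower bound on $\alpha$.

**Proposition 3.1.** *For all $\alpha,\beta>0$ and every feasible $(y,u,c)$,*

$$
J_\beta(y,u,c)-J_\beta(y_\beta,u_\beta,c_\beta)\ge\frac12\|y-y_\beta\|^2+\frac\alpha2(c-c_\beta)^2+\frac{\beta c}2\|u-u_\beta\|^2. \tag{3.1}
$$

*If $z\ne0$, then $c_\beta>0$ and $(y_\beta,u_\beta,c_\beta)$ is the only solution of $(\mathcal P_\beta)$.*

*Proof.* For $v\in H$, (OS) gives $\langle y_\beta,A^*v\rangle=c_\beta\langle u_\beta,v\rangle=\langle z-A^*p_\beta,A^*v\rangle$. Since $A^*$ is onto, $y_\beta-z=-A^*p_\beta$. Consequently

$$
\langle y_\beta-z,y-y_\beta\rangle=-\langle p_\beta,cu-c_\beta u_\beta\rangle .
$$

Expanding the squares and using $\alpha c_\beta=\int_\Omega h(p_\beta)\,dx$, we find that the left side of (3.1) equals

$$
\frac12\|y-y_\beta\|^2+\frac\alpha2(c-c_\beta)^2+c\,G(u)-c_\beta G(u_\beta),
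\qquad
G(u):=\int_\Omega\Big(h(p_\beta)+\frac\beta2u^2-p_\beta u\Big)dx .
$$

From $h(a)=a\,s(a)-\frac\beta2s(a)^2$ we obtain

$$
G(u)=\frac\beta2\|u-u_\beta\|^2+\langle p_\beta-\beta u_\beta,u_\beta-u\rangle .
$$

The last term is nonnegative, because $|u|\le1$ and $u_\beta=\operatorname{sign}(p_\beta-\beta u_\beta)$ wherever $p_\beta\ne\beta u_\beta$. Also $G(u_\beta)=0$. This proves (3.1).

If $c_\beta=0$, then (OS) gives first $p_\beta=0$ and then $z=0$. So $c_\beta>0$ for $z\ne0$, and (3.1) implies uniqueness. □

The same inequality also gives the convergence results [1, Prop. 3.5 and Cor. 3.6].

**Corollary 3.2.** *Let $(y^*,u^*,c^*)$ solve $(\mathcal P_0)$ with $c^*>0$. As $\beta\to0$, the triple $(y_\beta,u_\beta,c_\beta)$ converges to $(y^*,u^*,c^*)$ in $H_0^1(\Omega)\times L^q(\Omega)\times\mathbb R$ for every $q\in[1,\infty)$, and*

$$
0\le\Delta_\beta:=J_0(y_\beta,u_\beta,c_\beta)-J_0(y^*,u^*,c^*)=o(\beta).
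$$

*Proof.* Optimality gives $\Delta_\beta\ge0$. Inserting $(y^*,u^*,c^*)$ into (3.1) yields

$$
\Delta_\beta+\frac12\|y^*-y_\beta\|^2+\frac\alpha2(c^*-c_\beta)^2+\frac{\beta c^*}2\|u^*-u_\beta\|^2\le\frac\beta2\big(c^*\|u^*\|^2-c_\beta\|u_\beta\|^2\big). \tag{3.2}
$$

The right side is at most $\beta c^*|\Omega|/2$, so $c_\beta\to c^*$ and $y_\beta\to y^*$ in $L^2(\Omega)$. Hence $\langle c_\beta u_\beta-c^*u^*,v\rangle=\langle y_\beta-y^*,A^*v\rangle\to0$ for all $v\in H$. Since $c^*>0$, $|u_\beta|\le1$ and $H$ is dense in $L^2(\Omega)$, it follows that $u_\beta\rightharpoonup u^*$ in $L^2(\Omega)$.

By weak lower semicontinuity of the norm, the nonnegative right side of (3.2) is $o(\beta)$. Therefore $\Delta_\beta=o(\beta)$ and $u_\beta\to u^*$ in $L^2(\Omega)$. The remaining claims follow from $|u_\beta|\le1$ and the continuity of $A^{-1}$. □

## 4. Solution of optimality system

Let $s'(a):=1/\beta$ for $|a|\le\beta$ and $s'(a):=0$ otherwise. The Newton step of [1, (4.1)] leads from $w=(p,c)\in X$ to the solution $w_+=(p_+,c_+)\in X$ of

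$$
\begin{cases}
\langle A^*p_+-z,A^*v\rangle+\langle c\,s'(p)(p_+-p)+c_+s(p),v\rangle=0\quad\text{for all }v\in H,\\[1mm]
\alpha c_+=\displaystyle\int_\Omega\big(h(p)+s(p)(p_+-p)\big)\,dx .
\end{cases}
\tag{4.1}
$$

We have written it for the new iterate rather than for the increment.

The error made in linearizing $s$ is

$$
r_1(a,b):=s(a)-s(b)-s'(b)(a-b)=\int_b^a\big(s'(\tau)-s'(b)\big)\,d\tau .
$$

It is at most $|a-b|/\beta$ in modulus. It vanishes unless a kink $\kappa\in\{-\beta,\beta\}$ lies on the segment from $b$ (included) to $a$ (excluded), and in that case $0<|a-\kappa|\le|a-b|$. For $t\ge0$ we therefore define

$$
N_t:=\bigcup_{\kappa=\pm\beta}\{x\in\Omega:\ 0<|p_\beta(x)-\kappa|\le t\},
$$

so that

$$
\|p-p_\beta\|_{L^\infty}\le t\quad\Longrightarrow\quad|r_1(p_\beta,p)|\le\frac t\beta\,\chi_{N_t}. \tag{4.2}
$$

The sets $N_t$ have finite measure and decrease to the empty set as $t\downarrow0$. Hence the nondecreasing function

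$$
\theta(t):=\frac{K^2}\beta\big(2c_\beta|N_t|+3|\Omega|\,t\big)
$$

tends to zero as $t\downarrow0$. It bounds the contraction factor of a Newton step.

**Proposition 4.1.** *Let $w\in X$ and $t:=K\|w-w_\beta\|_X$. If $\theta(t)<1$, then (4.1) has a unique solution $w_+$, and*

$$
\|w_+-w_\beta\|_X\le\theta(t)\,\|w-w_\beta\|_X .
$$

*Proof.* Write $(e,\gamma):=w-w_\beta$ and $(e_+,\gamma_+):=w_+-w_\beta$. By (2.1), $|e|\le t$ and $|\gamma|\le t$. Subtracting (OS) shows that (4.1) is equivalent to

$$
\begin{aligned}
\langle A^*e_+,A^*v\rangle+\langle c\,s'(p)e_++\gamma_+s(p),v\rangle&=\langle c_\beta r_1(p_\beta,p)+\gamma\,s'(p)e,v\rangle\quad\text{for all }v\in H,\\
\alpha\gamma_+-\langle s(p),e_+\rangle&=-\int_\Omega r_0(p_\beta,p)\,dx .
\end{aligned}
$$

Multiply the second equation by $\eta\in\mathbb R$ and add it to the first. The result has the form

$$
B\big((e_+,\gamma_+),\varphi\big)=\ell(\varphi)\qquad\text{for all }\varphi=(v,\eta)\in X,
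$$

where the bounded bilinear form $B$ collects the left sides and the linear form $\ell$ the right sides.

In $B(\varphi,\varphi)$ the two terms containing $s(p)$ cancel. Since $c=c_\beta+\gamma\ge-t$ and $3K^2|\Omega|t/\beta\le\theta(t)<1$,

$$
B(\varphi,\varphi)=\|\varphi\|_X^2+c\,\langle s'(p)v,v\rangle\ge\Big(1-\frac{K^2|\Omega|\,t}\beta\Big)\|\varphi\|_X^2\ge\frac12\|\varphi\|_X^2 .
$$

By (2.1), (4.2) and (2.2),

$$
|\ell(\varphi)|\le\Big(\frac{c_\beta t}\beta|N_t|+\frac{t^2}\beta|\Omega|+\frac{t^2}{2\beta}|\Omega|\Big)K\|\varphi\|_X=\frac{\theta(t)}2\,\|w-w_\beta\|_X\,\|\varphi\|_X .
$$

The Lax–Milgram lemma now gives a unique solution $(e_+,\gamma_+)$, and choosing $\varphi=(e_+,\gamma_+)$ gives the estimate. □

Iterating this estimate proves [1, Thm. 4.2].

**Theorem 4.2.** *Under the assumptions of Section 2, let $\alpha,\beta>0$. Suppose that $\theta(K\|w^0-w_\beta\|_X)<1$, which holds for every $w^0=(p^0,c^0)$ sufficiently close to $w_\beta$. Then the iterates $w^k=(p^k,c^k)$ generated by (4.1) are well defined and converge superlinearly in $H^2(\Omega)\times\mathbb R$ to the unique solution $w_\beta$ of (OS). More precisely,*

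$$
\|w^{k+1}-w_\beta\|_X\le\theta_k\|w^k-w_\beta\|_X,\qquad\theta_k:=\theta(K\|w^k-w_\beta\|_X)\to0 .
$$

*Proof.* Since $\theta$ is nondecreasing, Proposition 4.1 shows by induction that every step is well defined and satisfies the estimate, with $\theta_k\le\theta_0<1$. Thus $w^k\to w_\beta$, and hence $\theta_k\to0$. □

**Remark 4.3.** No strict complementarity is needed: the set $\{|p_\beta|=\beta\}$ may have positive measure. Under the additional assumption $|N_t|=O(t^\sigma)$ for some $\sigma\in(0,1]$, which is of the type used in [5, 6], we have $\theta(t)=O(t^\sigma)$. The convergence then has order at least $1+\sigma$.

**Remark 4.4.** If $z\ne0$ and in addition $K\|w^0-w_\beta\|_X<c_\beta$, then all $c^k$ are positive by (2.1). If the control acts only on a subdomain $\omega$, as in [1, Rem. 3.3], the proofs of Proposition 2.1 and Theorem 4.2 apply unchanged once all integrals containing $h$, $s$ or $s'$ are taken over $\omega$.

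## 5. Conclusion

In the $H^2$-regular setting in two and three dimensions, local superlinear convergence of the Newton method of [1] follows from one energy estimate for the error equation. The nonsmoothness enters only through the measure of the set on which the adjoint state is close to, but different from, a kink. The result remains local, and the radius of convergence obtained here depends on $\beta$ and on the solution.

## References

[1] C. Clason, K. Ito and K. Kunisch, A minimum effort optimal control problem for elliptic PDEs. *ESAIM: M2AN* **46** (2012) 911–927.

[2] C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh Sect. A* **125** (1995) 31–61.

[3] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2002) 865–888.

[4] A. Kröner and K. Kunisch, A minimum effort optimal control problem for the wave equation. *Comput. Optim. Appl.* **57** (2014) 241–270.

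[5] A. Schiela, A simplified approach to semismooth Newton methods in function space. *SIAM J. Optim.* **19** (2008) 1417–1432.

[6] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.* **13** (2002) 805–841.

[7] D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems. *J. Nonsmooth Anal. Optim.* **6** (2026) 15574.
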